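# A FEASIBLY CONSTRUCTIVE PROOF OF THE FARKAS LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove the Farkas lemma over the rationals in Cook's theory of polynomial-time reasoning. The proof is an integer least-squares iteration. It needs no nondegeneracy assumption, admits strict inequalities, and applies to constraints of bounded bit length given by a separation oracle. Conversely, over the weak theory VTC⁰ the lemma implies the whole polynomial-time theory VP, so its logical strength is determined exactly.

For a linear matrix inequality with integer data, the method finds in polynomial time an exact rational solution or a certificate that a prescribed box contains no integer solution. Hence a 0–1 system with a sum-of-squares refutation of fixed degree, with coefficients of any size, can be refuted in polynomial time by a certificate of another kind. We also show that Frege proofs simulate, with polynomial overhead, reasoning about the signs of real polynomials in 0–1 variables, when polynomials are written as sums of monomials and each real coefficient counts as one symbol.

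## §1. Introduction

Let $A$ be an $m\times n$ integer matrix and $b$ an integer vector. We study the constraints

$$Ax=b,\qquad x\ge 0. \tag{1.1}$$

A solution $x>0$ is said to be strictly feasible. The Farkas lemma states that if (1.1) has no solution, then some $y$ satisfies $A^Ty\le0$ and $b^Ty>0$. Our question is how constructive a proof of this lemma can be.

Wei [24] proposed a constructive proof by a weighted least-squares iteration, intended to stop with a strictly feasible solution or with such a $y$. His argument excludes degenerate feasible systems, and his infeasibility test can fail. For $A=I$, $b=(-1,2)^T$ and the start $(1,1)^T$, his direction is $b-x^{(k)}$. Its second component stays positive for all step lengths in $(0,1)$, whereas the test requires a nonpositive direction.

Cook [2] gave a precise and demanding meaning to the question. A proof is *feasibly constructive* if its objects are computed, and its induction hypotheses decided, in polynomial time. A polynomial-time algorithm does not by itself supply such a proof, since its analysis must meet the same restriction. The usual proofs of the Farkas lemma use a nearest point, or a possibly exponential number of pivots or derived inequalities. The usual analyses of the algorithms in [13], [15] use an optimal solution or volumes. Feasibly constructive proofs are known for the determinant identities [22], [23] and for bipartite matching [16]. We know of none for general linear programming.

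For semidefinite constraints there is a further obstacle. Exact certificates of infeasibility exist [20], but no polynomial bound on their bit length is available. O'Donnell [18] pointed out that a sum-of-squares proof of small degree therefore does not obviously lead to a polynomial-time algorithm. Exponentially long coefficients can be necessary even for 0–1 variables [19], [12].

We give a feasibly constructive proof of the Farkas lemma, and show that over VTC⁰ the lemma axiomatizes polynomial-time reasoning. We then show that, for 0–1 problems, long coefficients can be avoided by changing the form of the certificate. Section 2 describes the setting and the algorithm. Section 3 treats linear constraints. Section 4 treats semidefinite constraints and real coefficients.

The ingredients have known relatives. Our query point has the form used in the second-order perceptron [1], the growing determinant is used as in rescaling algorithms [6], and the final correction is Wei's. Apart from provability, Theorem 3.1 belongs to the classical theory of the ellipsoid method [11], [14]; see also [7]. The dimension reduction in Theorem 4.1 is that of [11]. The linear program in Theorem 3.2 adapts the P-hardness proof of [8]. Theorem 4.3 uses the decomposition of Frank and Tardos [9], which Dadush and Tiwari [5] applied to linear branching proofs. For cutting planes, coefficient bounds and the simulation by Frege proofs are in [4], [10]. What we claim as new is the provability, the exact logical strength, and Theorems 4.2 and 4.3, which allow squares and products.

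## §2. Feasible Proofs and Algorithm

This section fixes the formal setting, collects the linear algebra we need, and describes the algorithm.

We use the two-sorted theories of [3]. Dimensions and iteration counts are written in unary, and matrix entries in binary. Rational vectors are given with a common denominator. The theory VPV is the two-sorted form of Cook's theory. It has symbols and defining equations for polynomial-time algorithms, and induction for polynomial-time predicates. A Frege proof is a proof in an ordinary propositional calculus with finitely many axiom schemes and rules. We use the following published facts.

**(T1)** [3, Chapters VIII, IX]. We have VTC⁰ ⊆ VNC¹ ⊆ VP, and VPV is conservative over VP. The theory VTC⁰ defines products and iterated sums of binary integers, proves their usual laws, and has induction for predicates built from them. Over VTC⁰, the theory VP is axiomatized by the sentence MCV: *every monotone Boolean circuit with constant inputs has a correct assignment of values to its gates.*

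**(T2)** [22], [23]. For integer matrices, VPV proves cofactor expansion, $X\,\mathrm{adj}X=(\mathrm{adj}X)X=(\det X)I$, and $\det XY=\det X\det Y$.

**(T3)** [3, Chapter X]. VNC¹ proves the soundness of Frege proofs. If VNC¹ proves a bounded formula without string quantifiers, then its propositional translations have Frege proofs computable in polynomial time.

Fact (T3) has a standard consequence. Suppose that certificates of some kind can be checked in uniform NC¹, and that VNC¹ proves that a CNF formula with a certificate is unsatisfiable. Then a certificate can be converted into a Frege refutation in polynomial time. To do so, translate the soundness statement and substitute the bits of the formula, the certificate and the checking computation.

A statement marked (VPV) is proved in VPV. In these proofs every object is computed by a loop with polynomially many rounds, and every induction hypothesis is a polynomial-time condition on computed rationals. Formally, each loop is cut off at a polynomial length bound. We prove this bound along with the other hypotheses, so the cutoff is never reached.

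We write $|\cdot|$ for the Euclidean norm, and compare norms through their squares. An *oracle* is any polynomial-time function with parameters, such as the evaluation of a given circuit. We only evaluate it. An answer which is not of the required form counts as acceptance.

**Lemma 2.1 (Farkas Theorem).** *For integer $A$ and $b$, either (1.1) has a rational solution, or an integer vector $y$ satisfies $A^Ty\le0$ and $b^Ty>0$.*

This lemma is proved in VPV in Section 3 and is not used before then.

**Lemma 2.2 (VPV).** *Let $C$ be an integer matrix with at most $n$ rows or at most $n$ columns, and with entries of absolute value at most $U\ge1$.*

*(a) Every minor of $C$ has absolute value at most $(nU)^n$.*

*(b) Any nonsingular square submatrix, possibly empty, can be extended in polynomial time to a nonsingular $C_{IJ}$ with $C=C_{\cdot J}C_{IJ}^{-1}C_{I\cdot}$. Consequently $\ker C$ is parametrized by the coordinates outside $J$, and has an integer basis with entries bounded by $(nU)^n$. Every vector orthogonal to this basis is a computable combination of the rows of $C$.*

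*(c) For invertible $R$, we have $\det(R+uu^T)=(1+u^TR^{-1}u)\det R$.*

*Proof.* (a) If a minor of order $k$ exceeds $(nU)^k$ in absolute value, cofactor expansion finds one of order $k-1$ which exceeds $(nU)^{k-1}$. Repeating this gives a contradiction at order zero.

(b) If the entry $(i,j)$ of $C-C_{\cdot J}C_{IJ}^{-1}C_{I\cdot}$ is nonzero, adjoin row $i$ and column $j$. Block elimination and (T2) show that the determinant is multiplied, up to sign, by this entry. There are at most $n$ such steps. The consequences follow from the adjugate formula and the bounds in (a).

(c) Evaluate $\det\begin{pmatrix}R&-u\\u^T&1\end{pmatrix}$ by block elimination in the two possible orders. ∎

Now let $L\ge1$ and $n\le2^L$. Suppose that, at each $y\in\mathbb Q^n$, an oracle either accepts or returns a vector $a$ with

$$a\in\mathbb Z^n,\qquad 0<|a|\le2^L,\qquad a^Ty\le0. \tag{2.1}$$

**Algorithm B:**

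Put $q=640nL$, $T=q^2/4$ and $\rho=q4^L$. Start with $R_0=\rho I$, $r_0=0$ and $k=1$.

(1) Query the oracle at $y_{k-1}=R_{k-1}^{-1}r_{k-1}$. If it accepts, stop. Otherwise let $a_k$ be its answer.

(2) Let $x_k$ be the largest integer such that

$$x_k^2\,a_k^TR_{k-1}^{-1}a_k\le 1/q. \tag{2.2}$$

(3) Put

$$r_k=r_{k-1}+x_ka_k,\qquad R_k=R_{k-1}+x_k^2a_ka_k^T. \tag{2.3}$$

If $k<T$, increase $k$ by one and return to step (1).

(4) With $y_T=R_T^{-1}r_T$, compute

$$p_j=x_ja_j^Ty_T,\qquad \tilde x_j=x_j(1-p_j),\qquad \mu_j=\tilde x_j\Big/\sum_l\tilde x_l, \tag{2.4}$$

and return $\mu_1,\dots,\mu_T$.

If $A_k$ has columns $a_1,\dots,a_k$ and $D_k=\mathrm{diag}(x_1,\dots,x_k)$, then $R_k=\rho I+A_kD_k^2A_k^T$. Apart from the term $\rho I$, step (4) is therefore the full step of [24] for the system $A_Tx=0$. Each iteration requires linear solves with one matrix. The quantities carried from one iteration to the next are integers, so no analysis of rounding errors is needed.

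## §3. Finite Convergence and Logical Strength

This section contains the results for linear constraints. They are stated first.

**Theorem 3.1 (VPV).** *Suppose that, at each $y\in\mathbb Q^n$, an oracle either accepts or returns a constraint $a^Ty\ge0$ or $a^Ty>0$ which is violated there, with $a\in\mathbb Z^n$ and $|a|_\infty\le U$. With a number of queries and bit operations polynomial in $n$ and the length of $U$, one can compute either*

*(i) an accepted point, or*

*(ii) returned constraints $a_j$, at least one of them strict, and positive integers $\nu_j$ such that $\sum_j\nu_ja_j=0$.*

*In particular, VPV proves Lemma 2.1. It also proves that either (1.1) has a strictly feasible solution, or some $y$ satisfies $A^Ty\le0$, $b^Ty\ge0$ and $(A^Ty,b^Ty)\ne0$.*

By the *duality theorem* we mean the following statement for integer $G,g,c$. If the systems

$$Gz\ge g,\ z\ge0\qquad\text{and}\qquad G^Tu\le c,\ u\ge0 \tag{3.1}$$

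have rational solutions, then they have rational solutions with $c^Tz=g^Tu$.

**Theorem 3.2.** *Over VTC⁰, the Farkas lemma, the duality theorem and MCV are equivalent. Thus VTC⁰ together with the Farkas lemma has exactly the same theorems as VP.*

Two lemmas prepare the proofs.

**Lemma 3.3 (VPV).** *Algorithm B uses a number of bit operations polynomial in $n$ and $L$, apart from its $T$ or fewer queries. If no query is accepted, then*

$$\mu_j>0,\qquad \sum_j\mu_j=1,\qquad \Big|\sum_j\mu_ja_j\Big|\le2^{-L}. \tag{3.2}$$

*Proof.* The form $u^TR_ku$ is $\rho|u|^2$ plus a sum of squares. By Lemma 2.2(c) and induction, $\det R_k>0$. Write $\|u\|_k^2=u^TR_k^{-1}u$. The Sherman–Morrison formula gives

$$\|u\|_k^2\le\|u\|_{k-1}^2. \tag{3.3}$$

In particular $\|a_k\|_{k-1}^2\le|a_k|^2/\rho\le1/q$, so $x_k\ge1$. Since $2x_k$ violates (2.2),

$$\frac1{4q}<x_k^2\|a_k\|_{k-1}^2\le\frac1q. \tag{3.4}$$

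We first bound the lengths of the numbers. The Cauchy–Schwarz inequality gives

$$|a_k|^4\le\|a_k\|_{k-1}^2\;a_k^TR_{k-1}a_k\le\|a_k\|_{k-1}^2\,|a_k|^2\,\mathrm{tr}R_{k-1}.$$

Hence $x_k^2|a_k|^2\le\mathrm{tr}R_{k-1}/q$, and $\mathrm{tr}R_k\le2^kn\rho$. Thus $x_k$, $r_k$ and $R_k$ have polynomial length. By Lemma 2.2(a), so does $y_k$.

Next we prove positivity. By (3.3), (2.1) and (3.4),

$$\|r_k\|_k^2\le\|r_{k-1}\|_{k-1}^2+2x_ka_k^Ty_{k-1}+x_k^2\|a_k\|_{k-1}^2\le\|r_{k-1}\|_{k-1}^2+\frac1q .$$

Therefore $\|r_T\|_T^2\le T/q$, and

$$p_j^2\le x_j^2\|a_j\|_T^2\,\|r_T\|_T^2\le T/q^2=1/4.$$

So $\tilde x_j\ge x_j/2>0$.

Finally we estimate the residual. We have

$$\sum_j\tilde x_ja_j=r_T-(R_T-\rho I)y_T=\rho y_T,\qquad |\rho y_T|^2\le\rho\|r_T\|_T^2\le4^LT. \tag{3.5}$$

Let $X=\max_jx_j$. Bernoulli's inequality gives $(1+1/(4q))^{4q}\ge2$. By Lemma 2.2(c) and (3.4),

$$\det R_T\ge\rho^n\,2^{T/(4q)}=\rho^n\,2^{40nL}.$$

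The entries of $R_T$ are bounded by $\rho+TX^24^L\le\rho qX^2$. Lemma 2.2(a) now gives $nqX^2\ge2^{40L}$. Since $\sum_j\tilde x_j\ge X/2$ and $q\le2^{9+2L}$, it follows from (3.5) that

$$\Big|\sum_j\mu_ja_j\Big|^2\le\frac{4^Lq^2}{X^2}\le nq^3\,2^{-38L}\le2^{27-31L}\le2^{-2L}.$$

This proves the lemma. ∎

**Lemma 3.4 (VPV).** *Let $c_j$ be integer vectors of dimension at most $n$, with entries bounded by $V\ge1$, and put $\Delta=((n+1)V)^{n+1}$. From a convex combination with $|\sum_j\mu_jc_j|_1<1/\Delta$, one can compute in polynomial time a convex combination of the $c_j$ which is zero.*

*Proof.* Let $C$ have the columns $(c_j,1)$ and $(\pm e_i,0)$, where the $e_i$ are the unit vectors. Give the former columns cost zero and the latter cost one. The hypothesis gives $\xi\ge0$ with $C\xi=(0,1)$ and cost less than $1/\Delta$.

While the columns in the support of $\xi$ are dependent, Lemma 2.2(b) gives a nonzero integer kernel vector $d$ on this support, with $|d|_\infty\le\Delta$. Choose its sign so that its cost is nonpositive and it has a negative entry. This is possible because the costs are nonnegative. Move $\xi$ along $d$ until an entry vanishes.

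The support shrinks, the cost does not increase, and all entries remain in $[0,1]$. The common denominator is multiplied by at most $\Delta$. So the process takes polynomial time.

At the end, the nonzero entries of $\xi$ solve a nonsingular square subsystem. Their common denominator can be taken to be at most $\Delta$. The cost is nonnegative and less than $1/\Delta$, so it is zero. ∎

*Proof of Theorem 3.1.* We keep a list of returned weak constraints, together with a vanishing combination of them whose weights are all positive integers. Initially the list is empty. Let $W$ be the common kernel of the listed vectors, and let the columns of $Z$ be its basis from Lemma 2.2(b).

If $W\ne0$, run Algorithm B in the coordinates $y=Zu$, replacing each answer $a$ by $c=Z^Ta$. Then $c^Tu\le0$, and the entries of $c$ are bounded by $V=(nU)^{n+1}$. Use the least $L$ with $2^L>n((n+1)V)^{n+1}$. If $W=0$, query only $y=0$. In either case, an accepted query gives (i).

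If some answer $a$ is orthogonal to $W$, interrupt the run. This constraint is strict, because it is violated at a point where $a^Ty=0$. If there is no such answer, Lemmas 3.3 and 3.4 give a convex combination of the answers which is orthogonal to $W$.

In both cases, Lemma 2.2(b) yields an integer identity

$$\sum_j\mu_ja_j+\sum_{a\text{ listed}}\beta_a\,a=0,$$

in which the first sum is nonempty and all $\mu_j>0$. Add $1+\max|\beta_a|$ times the old vanishing combination, and append the $a_j$ to the list. All weights are again positive.

If one of the $a_j$ is strict, we have (ii). Otherwise none of them is orthogonal to $W$, so the nonsingular submatrix of Lemma 2.2(b) grows. Hence there are at most $n+1$ stages. The lengths of $Z$, $\mu$ and $\beta$ have polynomial bounds which do not depend on the stage. The lengths of the weights therefore grow by at most a fixed polynomial in each stage. This proves the alternative.

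For (1.1), use the unknowns $(x,t)$ and the constraints

$$\pm(Ax-tb)\ge0,\qquad x\ge0,\qquad t>0.$$

The oracle returns the first violated constraint. In case (i), $x/t$ solves (1.1). In case (ii), we obtain $A^Ty+s=0$ and $b^Ty=\tau$, with $s\ge0$ and $\tau>0$. This is Lemma 2.1. If $x\ge0$ is replaced by $x>0$, case (ii) gives the same equations with $(s,\tau)\ge0$ and $(s,\tau)\ne0$. ∎

*Proof of Theorem 3.2.* By Theorem 3.1 and (T1), MCV implies the Farkas lemma over VTC⁰.

Assume the Farkas lemma, and let $z^0,u^0$ solve (3.1). Add the inequality $c^Tz\le g^Tu$ to (3.1), and introduce slack variables. If the resulting system has no solution, there are $u',z',\tau\ge0$ with

$$G^Tu'\le\tau c,\qquad Gz'\ge\tau g,\qquad g^Tu'>c^Tz'.$$

For $\tau>0$, this contradicts $\tau g^Tu'\le u'^TGz'\le\tau c^Tz'$. For $\tau=0$, it contradicts

$$g^Tu'\le u'^TGz^0\le0\le u^{0T}Gz'\le c^Tz'.$$

So the system has a solution, and weak duality gives $c^Tz=g^Tu$. Only the laws of finite sums were used, so this is a proof in VTC⁰.

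Now assume the duality theorem. Take a monotone circuit whose gates are numbered in topological order, and regard the constants as gates without inputs. Minimize $\sum_iz_i$ subject to $z\ge0$ and

$$z_i\ge z_j\quad\text{for each input $j$ of an OR gate $i$},$$

$$z_i\ge1-\sum_{j\text{ input of }i}(1-z_j)\quad\text{for each AND gate $i$}.$$

The vector of ones is feasible, and zero is dual feasible. The duality theorem and weak duality give an optimal solution $z$.

Each $z_i$ equals the largest of its lower bounds, including zero. Otherwise we could decrease it, and this would only relax the constraints of the other gates. Induction on $i$ now shows that $z_i\in\{0,1\}$. This induction concerns only the given vector $z$, so it is available in VTC⁰. The $z_i$ are thus correct values of the gates, and MCV holds. ∎

## §4. Semidefinite Constraints and Real Coefficients

In this section we remove the bound $U$ on the constraints, and then turn to polynomial inequalities in 0–1 variables. Three definitions are needed.

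Let $N\ge1$ be an integer. A *rounded certificate* for constraints $a_j^Ty\ge0$ consists of a nonsingular integer matrix with columns $v_1,\dots,v_n$, its inverse, and a rational identity

$$\pm v_i=\sum_j\mu_ja_j+\sum_{l<i}\beta_lv_l+e,\qquad \mu\ge0,\quad |e|_1<1/N, \tag{4.1}$$

for each $i$ and each sign. Suppose that an integer $y$ with $|y|_\infty\le N$ satisfies the constraints. By induction on $i$, (4.1) gives $\pm v_i^Ty>-1$, and hence $v_i^Ty=0$. Thus $y=0$. After denominators are cleared, this is an argument in VTC⁰.

Next, consider constraints $f_i\ge0$, $h_j=0$ on $x\in\{0,1\}^n$, and put $f_0=1$. Polynomials are taken modulo $x_i^2=x_i$ and written as sums of multilinear monomials. A *sum-of-squares refutation of degree $d$* expresses $-1$ as a sum of terms

$$f_ig^2\quad(\deg f_i+2\deg g\le d),\qquad h_jg\quad(\deg h_j+\deg g\le d),$$

with real polynomials $g$. A *pseudoexpectation of degree $d$* is a linear functional $E$ on the polynomials of degree at most $d$ which has $E(1)=1$ and is nonnegative on all such terms. The two cannot both exist. A clause $\ell_1\vee\dots\vee\ell_k$ is encoded by $\sum\ell_i-1\ge0$ or by $\prod(1-\ell_i)=0$, where $\neg x$ is read as $1-x$.

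Finally, a *real Frege proof* is a Frege proof which may use atoms $[f]_\sigma$, meaning that the real polynomial $f$ has sign $\sigma\in\{-1,0,1\}$, and the following axioms.

- **(R1)** Exactly one of $[f]_{-1},[f]_0,[f]_1$ holds. For constant $f$, it is the true one.
- **(R2)** $x_i\to[1-x_i]_0$ and $\neg x_i\to[x_i]_0$.
- **(R3)** $[f]_\sigma\wedge[g]_\tau\to[f+g]_{\mathrm{sign}(\sigma+\tau)}$, provided $\sigma\tau\ne-1$.
- **(R4)** $[f]_\sigma\wedge[g]_\tau\to[fg]_{\sigma\tau}$.
- **(R5)** $[f]_1\to\neg[f-1]_{-1}$, provided $f$ has integer coefficients.

Its size is the number of symbols, with all polynomials expanded and *each coefficient counted as one symbol*.

These axioms imply that squares, including $x_i$ and $1-x_i$, are nonnegative, and that each clause implies its encodings. They permit addition, multiplication and integer rounding of inequalities. So refutations by sums of squares, polynomial calculus over $\mathbb R$, Lovász–Schrijver rules and cutting planes become real Frege refutations of size polynomial in their written length, not counting the lengths of the coefficients.

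**Theorem 4.1 (VPV).** *(a) Suppose that, at each nonzero $y\in\mathbb Q^n$, an oracle either accepts or returns an integer vector $a$ with $a^Ty<0$. One can compute an accepted nonzero point or a rounded certificate for the returned constraints. The number and lengths of the queries are polynomial in $n$ and the length of $N$. The time is polynomial in these quantities and the lengths of the answers.*

*(b) Given $N$ and symmetric integer matrices $M_0,\dots,M_n$, one can compute in polynomial time either a rational solution of*

$$M_0+\sum_iz_iM_i\succeq0,\qquad |z|_\infty\le N, \tag{4.2}$$

*or a rounded certificate that (4.2) has no integer solution.*

**Theorem 4.2.** *Given integer polynomial constraints on $\{0,1\}^n$, one can compute, in time polynomial in $(n+1)^d$ and the input length, either an exact rational pseudoexpectation of degree $d$ or a polynomial-time checkable certificate that there is no solution. The second outcome occurs whenever a sum-of-squares refutation of degree $d$ exists, whatever its coefficients. If the constraints encode a CNF formula, the certificate can be taken to be a Frege refutation.*

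**Theorem 4.3.** *A CNF formula with a real Frege refutation of size $S$ has an ordinary Frege refutation of size $S^{O(1)}$.*

No strictly feasible point is assumed in these theorems. They do not decide exact semidefinite feasibility, because (4.2) may have a real solution and no integer solution. Nor do they shorten coefficients within the sum-of-squares system, which is impossible in general [12].

We need two lemmas. The first is due to Lenstra, Lenstra and Lovász [17]. We check that its proof is feasibly constructive.

**Lemma 4.4 (VPV).** *Given $c\in\mathbb Q^s$ and a rational $\varepsilon\in(0,1)$, one can compute in polynomial time an integer $t$ and $v\in\mathbb Z^s$ with*

$$1\le t\le Q:=2^{(s+1)^2}\varepsilon^{-s},\qquad |tc-v|_\infty\le\varepsilon.$$

*Proof.* Put $k=s+1$. Start from the basis $(e_1,0),\dots,(e_s,0),(c,\varepsilon/Q)$, scaled to be integral. For a current basis $b_1,\dots,b_k$, let $d_i$ be the Gram determinant of the first $i$ vectors, with $d_0=1$. The Gram–Schmidt vectors $b_i^*$ are computed by the adjugate formula. Block elimination gives $|b_i^*|^2=d_i/d_{i-1}$, so the $d_i$ are positive integers.

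In each round, first subtract integer multiples of earlier vectors from later ones, so that all Gram–Schmidt coefficients have absolute value at most $1/2$. This is done for $b_2,b_3,\dots$ in turn, using the earlier vectors in reverse order. Each subtraction at most doubles the largest coefficient, so the lengths stay polynomial. The $d_i$ are unchanged, and afterwards $|b_i|^2\le\sum_jd_j$.

If now $|b_{i+1}^*|^2<\frac12|b_i^*|^2$ for some $i$, exchange $b_i$ and $b_{i+1}$. This multiplies $d_i$ by less than $3/4$ and leaves the other $d_j$ unchanged.

Thus after $l$ exchanges, $\prod_id_i$ is at most $(3/4)^l$ times its initial value, $d_k$ is unchanged, and the vectors are integer combinations of the initial ones. These are polynomial-time induction hypotheses. They bound both the number of rounds and the lengths of all numbers.

At termination $|b_1|^2\le2^{i-1}|b_i^*|^2$ for every $i$, so $|b_1|^{2k}\le2^{k(k-1)/2}d_k$. In the original scale $d_k=(2^{-k}\varepsilon)^{2k}$, and hence $|b_1|\le\varepsilon$. Write $b_1=(tc-v,\,t\varepsilon/Q)$. Then $|t|\le Q$. Also $t\ne0$, because $0<|b_1|<1$. Change the sign if necessary. ∎

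The second lemma is the decomposition of [9].

**Lemma 4.5.** *Let $f$ be a real polynomial with at most $s$ monomials. There are $k\le s$ integer polynomials $v_1,\dots,v_k$ in these monomials, with coefficients bounded by $(4s)^s$, and reals $\lambda_i>0$, such that $f=\sum_i\lambda_iv_i$ and*

$$f^{(i)}:=\sum_{l\ge i}\lambda_lv_l=\lambda_i(v_i+e_i),\qquad |e_i|_1\le1/4. \tag{4.3}$$

*Here norms refer to coefficient vectors.*

*Proof.* Start with $f^{(1)}=f$. If $f^{(i)}\ne0$, Dirichlet's theorem gives an integer $t\in[1,(4s)^s]$ and an integer polynomial $v_i$ whose coefficients are within $1/(4s)$ of those of $tf^{(i)}/|f^{(i)}|_\infty$. The coefficients $0$ and $\pm t$ are matched exactly. Put $\lambda_i=|f^{(i)}|_\infty/t$. Then (4.3) holds, and $f^{(i+1)}=f^{(i)}-\lambda_iv_i$ has fewer monomials than $f^{(i)}$. ∎

*Proof of Theorem 4.1.* (a) Put $\varepsilon=1/(3nN)$ and $Q=2^{(n+1)^2}\varepsilon^{-n}$. Choose an integer $\gamma$ such that, with $G=2^\gamma$, $L=\gamma+n$ and $T=(320nL)^2$,

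$$G\ge2QT/\varepsilon. \tag{4.4}$$

A fixed multiple of the bit length of $nQ/\varepsilon$ will do.

Suppose that $v_1,\dots,v_{i-1}$ have been found, with entries bounded by $Q$. Parametrize their common kernel $W$ as $y=Zu$, where $u$ is a subvector of $y$, by Lemma 2.2(b). The length of $Z$ has a polynomial bound independent of $i$.

Run Algorithm B in the variable $u$. To answer a query $u$, ask the given oracle about $Zu$. If $u=0$, ask instead about the first column of $Z$. An acceptance ends the computation.

Otherwise the answer $a$ satisfies $Z^Ta\ne0$. Put $c=Z^Ta/|Z^Ta|_\infty$, so that $c^Tu\le0$. Round each coordinate of $Gc$ down when the corresponding coordinate of $u$ is nonnegative, and up otherwise. The resulting integer vector $\tilde c$ satisfies

$$\tilde c^{\,T}u\le0,\qquad |\tilde c|_\infty=G,\qquad |\tilde c-Gc|_\infty\le1.$$

Give $\tilde c$ to Algorithm B. The lengths of its queries therefore do not depend on the lengths of the original answers.

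If no query is accepted, Lemma 3.3 gives a convex combination $w=\sum_j\mu_jc_j$ with $|w|_\infty\le2/G$. Choose $l$ with $\mu_l\ge1/T$. Lemma 4.4 gives $1\le t\le Q$ and an integer vector $v=tc_l+e$ with $|e|_\infty\le\varepsilon$. Since $|c_l|_\infty=1$, we have $1\le|v|_\infty\le Q$. Moreover,

$$-v=\frac t{\mu_l}\sum_{j\ne l}\mu_jc_j-\Big(\frac t{\mu_l}w+e\Big).$$

By (4.4), both $v$ and $-v$ are nonnegative combinations of the $c_j$, up to errors whose 1-norm is at most $2n\varepsilon<1/N$.

Extend all these vectors by zeros to dimension $n$, and let $v_i$ be the extension of $v$. The extension of $Z^Ta$ agrees with $a$ as a linear form on $W$. By Lemma 2.2(b), they differ by a combination of $v_1,\dots,v_{i-1}$. This gives (4.1). The vector $v_i$ does not vanish on $W$, so it is independent of its predecessors. After $n$ stages the certificate is complete.

(b) Use the unknowns $y_0,\dots,y_n$ and the conditions

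$$y_0\ge0,\qquad Ny_0\pm y_i\ge0,\qquad M:=\sum_{i\ge0}y_iM_i\succeq0.$$

The oracle first tests the linear conditions. It then applies the procedure of Lemma 2.2(b) to $M$ with diagonal pivots, for as long as $H=M-M_{\cdot J}M_{JJ}^{-1}M_{J\cdot}$ has a positive diagonal entry. Each step subtracts a matrix $hh^T/H_{jj}$ from $H$, where $h$ is its $j$th column.

If finally $H=0$, then $M$ is a sum of such matrices, and the oracle accepts. Otherwise some $u$ with at most two nonzero entries, each $\pm1$, has $u^THu<0$. Subtract $M_{JJ}^{-1}M_{J\cdot}u$ from the coordinates of $u$ in $J$, and clear denominators. This gives an integer vector $g$ with $g^TMg<0$. The oracle returns the valid constraint $\sum_i(g^TM_ig)y_i\ge0$, and $g$ is recorded with it.

Apply (a). An accepted nonzero point has $y_0>0$ and gives a solution of (4.2). A rounded certificate excludes $y=(1,z)$ for every integer solution $z$. ∎

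*Proof of Theorem 4.2.* Take as unknowns the values $E(m)$ on the nonconstant monomials of degree at most $d$. The conditions on a pseudoexpectation form a block diagonal linear matrix inequality. There is one block for each quadratic form $g\mapsto E(f_ig^2)$, and there are scalar blocks $\pm E(h_jm)\ge0$.

Apply Theorem 4.1(b) with $N=1$, testing one block at a time. A rational solution is a pseudoexpectation. Evaluation at a 0–1 solution would be an integer solution, so a rounded certificate shows that there is none. If a sum-of-squares refutation of degree $d$ exists, only this second outcome is possible.

Each constraint in the certificate has one of the forms $E(f_ig^2)\ge0$, $\pm E(h_jm)\ge0$ or $E(1\pm m)\ge0$, up to a positive factor, with an explicit integer polynomial $g$. By the laws of finite sums, VTC⁰ proves that evaluation at a 0–1 point respects products. It therefore proves that a satisfying assignment of a CNF formula satisfies the encoded clauses and all these constraints. For the product encoding, we include the partial products in the certificate and use induction on the number of factors. The argument following (4.1) then gives a contradiction. By (T3), the certificate can be converted into a Frege refutation in polynomial time. ∎

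*Proof of Theorem 4.3.* Let $\mathcal M$ consist of $1$ and the monomials in the refutation. Consider real linear functionals $E$ on the span of the products $mm'$, where $m,m'\in\mathcal M$, subject to

$$E(1)=1,\qquad 0\le E(mm')\le1. \tag{4.5}$$

Evaluation at a 0–1 point is such a functional.

Decompose each polynomial $f$ in the refutation by Lemma 4.5. For $\sigma=\pm1$ and $i\le k$, define a *cell of sign $\sigma$* by (4.5) and

$$E(v_1)=\dots=E(v_{i-1})=0,\qquad \sigma E(v_i)\ge1.$$

Define the cell of sign zero by (4.5) and $E(v_1)=\dots=E(v_k)=0$. Cells are polytopes with integer descriptions of polynomial length. Every 0–1 point lies in exactly one cell of $f$. By (4.3), the sign of $E(f)$ equals the sign of the cell at *every real point* of the cell.

Interpret $[f]_\sigma$ as saying that the assignment lies in a cell of $f$ of sign $\sigma$. This interpretation involves only the integer polynomials $v_i$. We construct integer data of polynomial length which verify every axiom used in the refutation.

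*Axioms (R1) and (R2).* Exactly one sign holds by construction. For nonzero constants, $x_i$ and $1-x_i$, the decomposition consists of one positive multiple of the polynomial. For zero it is empty. So these axioms are checked directly.

*Axiom (R3).* If three cells of $f$, $g$ and $f+g$ have signs which violate the axiom, their intersection is empty. Theorem 3.1 gives Farkas multipliers of polynomial length for this fact. Record them for each of the $O(S^3)$ triples.

*Axiom (R4).* Let $v_l$ and $w_l$ be the integer polynomials in the decompositions of $f$ and $g$. Take cells with indices $i,j$ and nonzero signs $\sigma,\tau$. Put $v=\sigma v_i$ and $w=\tau w_j$. At a 0–1 point in both cells we have $v,w\ge1$. Its evaluation functional therefore satisfies, for every $m\in\mathcal M$,

$$\begin{gathered}E(v_lm)=0\ \ (l<i),\qquad E(w_lm)=0\ \ (l<j),\qquad E(vw)\ge1,\\ 0\le E(vm)\le E(vw),\qquad 0\le E(wm)\le E(vw).\end{gathered} \tag{4.6}$$

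Now let $E$ be any real solution of (4.5) and (4.6). The equations in (4.6) give $E(fg)=E(f^{(i)}g^{(j)})$. By (4.3), $\sigma\tau E(fg)$ is thus a positive multiple of $E((v+e)(w+e'))$, where $|e|_1,|e'|_1\le1/4$. The inequalities give

$$E((v+e)(w+e'))\ge E(vw)-\tfrac14E(vw)-\tfrac14E(vw)-\tfrac1{16}>0.$$

Hence (4.6) is inconsistent with every cell of $fg$ whose sign differs from $\sigma\tau$. Record Farkas multipliers for each such cell.

If the cell of $f$ has sign zero, use instead the equations $E(v_lm)=0$ for all $l$ and $m$, which imply $E(fg)=0$. The same applies to $g$.

*Axiom (R5).* Let $P$ be the intersection of a positive cell of $f$ and a negative cell of $f-1$. If $P$ is empty, record Farkas multipliers. Otherwise $0<E(f)<1$ on $P$.

Each vertex $E$ of $P$ has polynomial length; let $D_E$ be its common denominator. The inequalities

$$1/D_E\le E(f')\le1-1/D_E\qquad(E\text{ a vertex of }P)$$

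define a polyhedron of polynomials $f'$ in the span of $\mathcal M$. It contains the integer point $f$. A polyhedron in $\mathbb R^s$ which is defined by rational inequalities, each of length at most $\varphi$, and which contains an integer point, contains one of length $O(s^3\varphi)$ [21, Corollary 17.1b]. So we may choose an integer $f'$ of polynomial length.

Record $f'$, together with multipliers showing that $P$ meets neither $E(f')\le0$ nor $E(f')\ge1$. Since $f'$ takes integer values at 0–1 points, none of them lies in $P$.

The certificate consists of these data and the propositional part of the refutation, with the atoms replaced by names. It has length $S^{O(1)}$, contains no real numbers, and can be checked in uniform NC¹.

Its soundness is provable in VNC¹. Given an assignment satisfying the CNF formula, compute the values of the integer polynomials, and hence of the atoms. The recorded data and the laws of finite sums show that all the axioms used are true. The soundness of Frege proofs then gives a contradiction. By (T3), the formula has an ordinary Frege refutation of size $S^{O(1)}$. ∎
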